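\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[english]{babel}

\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wto}{\stackrel{w}{\rightarrow}}
\newcommand{\Pto}{\stackrel{\mathbb{P}}{\rightarrow}}
\newcommand{\Ansc}{\chi_{\textrm{\upshape{Ansc}}}}

\title[Sharp windows in Anscombe's theorem]{Sharp windows in Anscombe's theorem for stationary sums with an application in biostatistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider strictly stationary centered sequences whose sums $K_n$ have variance asymptotic to $n$ and satisfy the central limit theorem, and random indices $N_n$ within distance $w_n$ of $n$, where $w_n \uparrow \infty$ and $w_n = o(n)$. The normal limit always passes to $K_{N_n}/\sqrt{N_n}$ if and only if $w_n = O(n/\log^2 n)$. Convergence to another law is possible if and only if $\sum_{k \leq n} 1/w_k = o(\log^2 n)$, and then every law occurs. The examples are triplewise independent and absolutely regular, and we apply the construction to group sequential trials with a growing number of looks.
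\end{abstract}

\maketitle

\section{Introduction}

Anscombe's theorem (\cite{A52}) allows the index in a weak limit theorem to be replaced by a random one. It requires that the random index is nearly deterministic, and that the sequence is nearly constant on short stretches. We ask how far the first requirement must be strengthened if, for normalized sums, the second one is dropped.

For real random variables $\xi$ and $(\xi_n)_n$, the relevant defects are measured by
\begin{align*}
\lambda_w(\xi_n \rightarrow \xi) &= \sup_{G \textrm{ closed}} \limsup_{n \rightarrow \infty} \left(\PP[\xi_n \in G] - \PP[\xi \in G]\right),\\
\lambda_{\PP}(\xi_n \rightarrow \xi) &= \sup_{\epsilon > 0} \limsup_{n \rightarrow \infty} \PP[|\xi_n - \xi| \geq \epsilon],\\
\Ansc\langle(\xi_n)_n\rangle &= \sup_{\epsilon > 0} \inf_{\delta > 0} \limsup_{n \rightarrow \infty} \PP\Big[\max_{|k - n| \leq \delta n} |\xi_k - \xi_n| \geq \epsilon\Big].
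\end{align*}
These numbers lie in $[0,1]$. Their vanishing expresses, respectively, weak convergence ($\wto$), convergence in probability ($\Pto$), and Anscombe's condition. The following quantitative form of Anscombe's theorem was obtained in \cite{B16}.

\begin{thm}[Berckmoes]\label{thm:B}
For all $\mathbb{N}$-valued random variables $(N_n)_n$,
\begin{equation}\label{eq:B}
\lambda_w(\xi_{N_n} \rightarrow \xi) \leq \lambda_w(\xi_n \rightarrow \xi) + \Ansc\langle(\xi_n)_n\rangle + \inf_{(k_n)_n} \lambda_{\PP}(N_n/k_n \rightarrow 1),
\end{equation}
where $(k_n)_n$ runs through the positive sequences tending to $\infty$.
\end{thm}

Given observations $X_i$, put $K_n = \sum_{i=1}^n X_i$ and $Z_n = K_n/\sqrt{n}$, and let $Z$ be standard normal. If the $X_i$ are i.i.d.\ with mean $0$ and variance $1$, the central limit theorem and Kolmogorov's inequality remove the first two terms of the bound, which leaves
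\begin{equation}\label{eq:sums}
\lambda_w(Z_{N_n} \rightarrow Z) \leq \inf_{(k_n)_n} \lambda_{\PP}(N_n/k_n \rightarrow 1).
\end{equation}
This is the inequality applied in \cite{B16}. Kolmogorov's inequality remains true, up to a constant, for fourwise independent variables (\cite{N22}). So (\ref{eq:sums}) also holds under fourwise independence, provided that $Z_n \wto Z$.

We will show that (\ref{eq:sums}) can read $1 \leq 0$ for strictly stationary triplewise independent observations with $Z_n \wto Z$, and we will determine what survives. To describe the answer in a special case, let the $X_i$ be strictly stationary and centered with $\EE[Z_n^2] \rightarrow 1$ and $Z_n \wto Z$, and let $|N_n - n| = O(n/\log^\alpha n)$. There are three regimes.
\begin{itemize}
\item If $\alpha \geq 2$, then $Z_{N_n} \wto Z$.
\item If $1 \leq \alpha < 2$, then $Z_{N_n} \wto Z$ along a set of $n$ of logarithmic density one, but $\lambda_w(Z_{N_n} \rightarrow Z)$ can be $1$.
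\item If $0 < \alpha < 1$, then the full sequence $(Z_{N_n})_n$ can converge to any prescribed law.
\end{itemize}

For the history of Anscombe's theorem we refer to \cite{G12}. Two earlier examples are close to ours. Giraudo and Voln\'y (\cite{GV14}) used rare signed pulses on a sequence of scales to construct a strictly stationary absolutely regular sequence with a central limit theorem but no invariance principle. Narayanan (\cite{N22}) constructed, for each $n$, a triplewise independent walk of $n$ signs whose expected maximum has order $\sqrt{n} \log n$, the largest order allowed by the Rademacher--Menshov inequality. His signs are biased by a stretched kernel $1/k$, a kernel whose use for this purpose goes back to Menshov. We borrow both devices. The order $n/\log^2 n$ is the one that Narayanan's example suggests, although that example has a finite horizon and does not address stationarity or the central limit theorem. The second threshold comes from a constraint which links different scales: for the stationary sequences above, the expected maximum is $o(\sqrt{n \log n})$ at most dyadic scales.

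This constraint and the positive results are proved in section 2. In section 3, we show that the conditions on the window cannot be weakened. Section 4 deals with group sequential trials.

\section{A version of Anscombe's theorem for stationary sums}

Let $\mathcal{S}$ be the class of strictly stationary, centered, square integrable sequences $(X_i)_{i \in \mathbb{Z}}$ for which $\EE[Z_n^2] \rightarrow 1$ and $Z_n \wto Z$. These two limits imply that $(Z_n^2)_n$ is uniformly integrable.

A \emph{window} is a nondecreasing sequence of integers $1 \leq w_n \leq n$ with $w_n \rightarrow \infty$ and $w_n/n \rightarrow 0$. Random indices $(N_n)_n$ are \emph{admissible} for it if $\PP[|N_n - n| \leq w_n] \rightarrow 1$. They may depend on the $X_i$ in any way.

For $r \geq 0$, put
$$\mu_r = 2^{-r/2}\, \EE\Big[\max_{k \leq 2^r} |K_k|\Big].$$
The Rademacher--Menshov argument gives $\mu_r = O(r)$, and thus $\sum_{r \leq R} \mu_r^2 = O(R^3)$. Treating all scales together saves a factor $R$.

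\begin{lem}\label{lem:max}
For every sequence in $\mathcal{S}$, we have $\sum_{r=0}^R \mu_r^2 = o(R^2)$. In particular, $\mu_r = o(r)$.
\end{lem}

\begin{proof}
Let $Q_s$ be the nonincreasing rearrangement of $|Z_{2^s}|$ on $(0,1)$, and put $H_s(x) = x^{-1} \int_0^x Q_s$. Suppose that each of $\zeta_1, \ldots, \zeta_m$ has the law of $|Z_{2^s}|$, and partition the probability space into events $E_j$ on which $\zeta_j$ is maximal. By concavity,
$$\EE\big[\max_j \zeta_j\big] \leq \sum_{j=1}^m \int_0^{\PP[E_j]} Q_s \leq H_s(1/m).$$
This is the bound of Lai and Robbins (\cite{LR76}). The binary expansion of $k$ gives
$$\max_{k \leq 2^r} |K_k| \leq \sum_{s=0}^r \max_{0 \leq j < 2^{r-s}} \left|K_{(j+1)2^s} - K_{j 2^s}\right|.$$
By stationarity, the $2^{r-s}$ variables in the inner maximum have the same law. Hence
$$\mu_r \leq \sum_{s=0}^r b_{s,r-s}, \qquad \textrm{where } b_{s,d} = 2^{-d/2} H_s(2^{-d}).$$

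Put $\omega_D = \big(8 \sup_s \int_0^{2^{-D}} Q_s^2\big)^{1/2}$. Uniform integrability gives $\omega_0 < \infty$ and $\omega_D \rightarrow 0$. Since $H_s$ is nonincreasing, Hardy's inequality yields, for all $s$ and $D \geq 0$,
$$\sum_{d \geq D} b_{s,d}^2 \leq 2 \int_0^{2^{-D}} H_s^2 \leq 8 \int_0^{2^{-D}} Q_s^2 \leq \omega_D^2.$$
In particular, the terms with $r - s < D$ contribute at most $D \omega_0$ to the bound for $\mu_r$. For each fixed $s$, the remaining terms form a sequence in $r$ of $\ell^2$-norm at most $\omega_D$. By Minkowski's inequality,
$$\Big(\sum_{r=0}^R \mu_r^2\Big)^{1/2} \leq D \omega_0 \sqrt{R+1} + (R+1)\omega_D.$$
Divide by $R$, and let first $R$ and then $D$ tend to $\infty$.
\end{proof}

Recall that $I \subset \mathbb{N}$ has logarithmic density one if $\sum_{k \in I, k \leq n} 1/k \sim \log n$.

\begin{thm}[Anscombe for stationary sums]\label{thm:pos}
Fix a sequence in $\mathcal{S}$ and a window $(w_n)_n$.
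\begin{itemize}
\item[(a)] If $w_n = O(n/\log^2 n)$, then $Z_{N_n} \wto Z$ for all admissible $(N_n)_n$.
\item[(b)] If
\begin{equation}\label{eq:second}
\limsup_{n \rightarrow \infty} \frac{1}{\log^2 n} \sum_{k=1}^n \frac{1}{w_k} > 0,
\end{equation}
then there is an infinite set $I \subset \mathbb{N}$ along which $Z_{N_n} \wto Z$ for all admissible $(N_n)_n$. Thus $(Z_{N_n})_n$ cannot converge to any other law.
\item[(c)] If $w_n = O(n/\log n)$, then such a set $I$ exists with logarithmic density one.
\end{itemize}
\end{thm}

\begin{proof}
Put $\Delta_n = n^{-1/2}\, \EE[\max_{|k-n| \leq w_n} |K_k - K_n|]$. Along any set on which $\Delta_n \rightarrow 0$, admissible indices satisfy $(K_{N_n} - K_n)/\sqrt{n} \Pto 0$ and $N_n/n \Pto 1$, whence $Z_{N_n} \wto Z$. By stationarity, $\sqrt{n} \Delta_n \leq 2 \EE[\max_{k \leq 2 w_n} |K_k|]$. Therefore,
\begin{equation}\label{eq:Delta}
n \Delta_n^2 \leq 8 \cdot 2^r \mu_{r+1}^2 \qquad \textrm{whenever } w_n \leq 2^r.
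\end{equation}

(a) Take $r = \lceil \log_2 w_n \rceil$ in (\ref{eq:Delta}). Lemma \ref{lem:max} gives $\Delta_n^2 = o(w_n \log^2 n/n)$, so $\Delta_n \rightarrow 0$.

(b) Suppose that $\liminf_n \Delta_n > 0$. Let $n_r$ be the largest $n$ with $w_n \leq 2^r$. By (\ref{eq:Delta}), $2^{-r} n_r = O(\mu_{r+1}^2)$ as $r \rightarrow \infty$. Grouping the $k$ according to the value of $\lceil \log_2 w_k \rceil$, and using Lemma \ref{lem:max}, we get
$$\sum_{k=1}^n \frac{1}{w_k} \leq 2 \sum_{r=0}^{\lceil \log_2 n \rceil} 2^{-r} n_r = o(\log^2 n),$$
contradicting (\ref{eq:second}).

(c) There is an integer $c \geq 0$ such that, with $r(j) = j - \lfloor \log_2 j \rfloor + c$, we have $w_n \leq 2^{r(j)}$ for $2^j \leq n < 2^{j+1}$ and $j \geq 1$. For these $n$, (\ref{eq:Delta}) gives $\Delta_n^2 = O(\mu_{r(j)+1}^2/j)$. The map $j \mapsto r(j)$ takes each value at most twice, so $\sum_{j \leq J} \mu_{r(j)+1}^2 = o(J^2)$. By partial summation, $\sum_{j \leq J} \mu_{r(j)+1}^2/j = o(J)$, and consequently
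$$\sum_{k=1}^n \Delta_k^2/k = o(\log n).$$
Thus $\{n \mid \Delta_n \leq \epsilon\}$ has logarithmic density one for each $\epsilon > 0$. A diagonal argument provides $I$.
\end{proof}

\section{Optimality of the windows}

Fix any law $F$ on $\mathbb{R}$ with mean $0$ and variance $1$, and put $\kappa = \frac{1}{2} \int x^+ F(dx) \in (0,\frac{1}{2}]$. Let $\mathcal{T}_F$ be the class of sequences in $\mathcal{S}$ which have marginal law $F$, are triplewise independent, and are absolutely regular. The last property means that $\beta(n) \rightarrow 0$, where $\beta(n)$ is the total variation distance between the joint law of $(X_k)_{k \leq 0}$ and $(X_k)_{k \geq n}$ and the product of their laws.

A \emph{pulse of length $\ell$} is a map $g : \mathbb{Z} \rightarrow [-1,1]$ which vanishes outside $\{0, \ldots, \ell - 1\}$. We write $\widehat{g}(\theta) = \sum_k g(k) e^{\mathrm{i} k \theta}$. The first lemma hides a family of pulses with a flat total spectrum inside a sequence in $\mathcal{T}_F$.

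\begin{lem}\label{lem:hide}
Let $g_1, g_2, \ldots$ be pulses of lengths $\ell_1 \leq \ell_2 \leq \ldots$, let $p_t \geq 0$, and put $\tau_t = \sum_{t' \geq t} p_{t'} \ell_{t'}$. Suppose that $\tau_1 \leq 1/4$ and that, for a constant $f$,
\begin{equation}\label{eq:flat}
\sum_t p_t |\widehat{g}_t(\theta)|^2 = f \qquad \textrm{for all } \theta.
\end{equation}
Then there is a sequence in $\mathcal{T}_F$ with the following property. If $g_t$ has sum $0$, its partial sums $\Gamma(i) = \sum_{k \leq i} g_t(k)$ take a value $H > 0$ at $d$ consecutive integers, and $w \geq 2 \ell_t$ is an integer, then, for either choice of sign,
\begin{equation}\label{eq:spike}
\PP\Big[\max_{0 \leq i \leq w/d} (\pm K_{id}) \leq \frac{\kappa H}{2}\Big] \leq e^{-p_t w/4} + 3 \tau_t + \frac{12 w}{\kappa^2 H^2}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Construction.} For $t \geq 1$ and $j \in \mathbb{Z}$, put $J_{t,j} = \{j, \ldots, j + \ell_t - 1\}$; we call $t$ the type of this interval. Declare each pair $(t,j)$ \emph{proposed} with probability $p_t$, and attach to it a symmetric sign $\sigma_{t,j}$, all independently. A proposed pair $(t,j)$ is \emph{retained} if $J_{t,j}$ meets $J_{t',j'}$ for no other proposed pair $(t',j')$ with $t' \geq t$. Let $R_{t,j}$ be the indicator that $(t,j)$ is proposed and retained.

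Retained intervals are disjoint. For $t' \geq t$, at most $2 \ell_{t'}$ intervals of type $t'$ meet $J_{t,j}$. So $\EE[R_{t,j}] = p_t q_t$, where the probability $q_t$ of having no conflict satisfies $q_t \geq 1 - 2\tau_t \geq 1/2$. Define
$$Y_k = \sum_{t,j} q_t^{-1/2} R_{t,j}\, \sigma_{t,j}\, g_t(k-j).$$
At most one term is nonzero, so $|Y_k| \leq \sqrt{2}$. The variables $R_{t,j} \sigma_{t,j}$ are orthogonal. Hence, by Parseval's identity and (\ref{eq:flat}), for finitely supported real $(c_k)_k$,
\begin{equation}\label{eq:white}
\EE\Big[\Big(\sum_k c_k Y_k\Big)^2\Big] = \sum_{t,j} p_t \Big(\sum_k c_k g_t(k-j)\Big)^2 = f \sum_k c_k^2.
\end{equation}
Thus the $Y_k$ are orthogonal, and $f \leq \tau_1 \leq 1/4$.

Put $h(x) = \frac{1}{2}\left(1_{\{x > 0\}} - F((0,\infty))\right)$. For $|y| \leq \sqrt{2}$, the formula $F_y(dx) = (1 + y h(x)) F(dx)$ defines a probability law with mean $\kappa y$ and second moment at most $2$. Let $F_y^{-1}$ be its quantile function, take i.i.d.\ uniform variables $U_k$ on $(0,1)$, independent of everything else, and set
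$$X_k = F_{Y_k}^{-1}(U_k).$$
This sequence is strictly stationary. For distinct $k_1,k_2,k_3$, the density of $(X_{k_1},X_{k_2},X_{k_3})$ with respect to $F^{\otimes 3}$ is
$$\EE\Big[\prod_{i=1}^3 \left(1 + Y_{k_i} h(x_i)\right)\Big] = 1.$$
Indeed, the terms of degree two in $Y$ vanish by (\ref{eq:white}), and those of odd degree by the symmetry of the signs. So the $X_k$ are triplewise independent with law $F$, and $\EE[K_n^2] = n$.

\emph{The central limit theorem.} Define $R^{(m)}$, $Y^{(m)}$, $X^{(m)}$ and $K^{(m)}$ by discarding all proposals of type larger than $m$, keeping the same $q_t$, signs, and $U_k$. For $t \leq m$, we have $\PP[R^{(m)}_{t,j} \neq R_{t,j}] \leq 2 p_t \tau_{m+1}$. It follows that
$$\PP[Y_k \neq Y^{(m)}_k] \leq \tau_{m+1} + 2 \tau_1 \tau_{m+1} \leq 2 \tau_{m+1},$$
and, as in (\ref{eq:white}), that
$$\frac{1}{n} \EE\Big[\Big(\sum_{k=1}^n (Y_k - Y_k^{(m)})\Big)^2\Big] \leq 2 \tau_{m+1} f + \sup_\theta \sum_{t > m} p_t |\widehat{g}_t(\theta)|^2 =: \delta_m.$$
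By Dini's theorem, (\ref{eq:flat}) converges uniformly, so $\delta_m \rightarrow 0$. Given the proposals and signs, the differences $X_k - X_k^{(m)}$ are independent, with mean $\kappa(Y_k - Y_k^{(m)})$ and second moment at most $8 \cdot 1_{\{Y_k \neq Y_k^{(m)}\}}$. Therefore,
\begin{equation}\label{eq:approx}
\sup_n \frac{1}{n} \EE\big[(K_n - K_n^{(m)})^2\big] \leq 16 \tau_{m+1} + \kappa^2 \delta_m \rightarrow 0 \qquad (m \rightarrow \infty).
\end{equation}
The sequence $X^{(m)}$ is strictly stationary, centered, square integrable, and $4\ell_m$-dependent. By the central limit theorem for such sequences (\cite{BD91}, Theorem 6.4.2), $K_n^{(m)}/\sqrt{n} \wto s_m Z$, with $s_m^2 = \lim_n \EE[(K_n^{(m)})^2]/n$. Now (\ref{eq:approx}) gives $s_m \rightarrow 1$ and $Z_n \wto Z$.

\emph{Absolute regularity.} Let $E$ be the event that no proposed interval of length larger than $n/8$ meets $[0,n]$. Then
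$$\PP[E^c] \leq 9 \sum_{t : \ell_t > n/8} p_t \ell_t \rightarrow 0.$$
On $E$, the proposed intervals meeting $(-\infty,0]$ lie in $(-\infty,n/8]$, and those meeting $(-\infty,n/8]$ lie in $(-\infty,n/4]$. So, on $E$, the variables $(X_k)_{k \leq 0}$ do not change if only the proposals contained in $(-\infty,n/2)$ are used. Likewise, $(X_k)_{k \geq n}$ does not change if only those contained in $(n/2,\infty)$ are used. The two modified sequences are independent, whence $\beta(n) \leq 3 \PP[E^c] \rightarrow 0$.

\emph{Proof of (\ref{eq:spike}).} We treat the plus sign; the other case is identical with $\sigma_{t,j} = -1$. Let $j^*$ be the first $j \in [1, w - \ell_t + 1]$ for which $(t,j)$ is proposed and $\sigma_{t,j} = 1$. It fails to exist with probability at most $(1 - p_t/2)^{w/2} \leq e^{-p_t w/4}$. Given $j^*$, no other pair has an increased probability of being proposed. So $(t,j^*)$ fails to be retained with probability at most $2 \tau_t$. The probability that a proposed interval of type $t$ contains $0$ is at most $\tau_t$.

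If $j^*$ exists, let $k^*$ be the first multiple of $d$ with $\Gamma(k^* - j^*) = H$, so that $k^* \in J_{t,j^*} \subset [1,w]$. Otherwise put $k^* = 0$. Let $Y^{[t]}$ be the contribution of type $t$ to $Y$. Outside the three exceptional events, every other retained interval of type $t$ avoids both $0$ and $k^*$. As $g_t$ has sum $0$, we then have
$$\sum_{i=1}^{k^*} Y_i^{[t]} = q_t^{-1/2} H \geq H.$$

It remains to bound $W_k = K_k - \kappa \sum_{i=1}^k Y_i^{[t]}$ at $k = k^*$. Let $\mathcal{G}$ be generated by the proposals and signs of type $t$. For $t' \neq t$, we have $\EE[R_{t',j} \mid \mathcal{G}] \leq p_{t'}$. Integrating first over the $U_i$ and then over the signs of the other types, and using (\ref{eq:white}), we get
$$\EE[W_k^2 \mid \mathcal{G}] \leq 2k + 2 \kappa^2 \sum_{t',j} p_{t'} \Big(\sum_{i=1}^k g_{t'}(i-j)\Big)^2 = 2k + 2 \kappa^2 f k \leq 3k.$$
Since $k^*$ is $\mathcal{G}$-measurable, $\EE[W_{k^*}^2] \leq 3w$. Chebyshev's inequality for the event $\{|W_{k^*}| \geq \kappa H/2\}$ gives the last term in (\ref{eq:spike}).
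\end{proof}

We next need pulses with high partial sums whose spectra can be completed to a constant. For $m \geq 0$, put
$$D_m(\theta) = \Big|2^{-m} \sum_{k=0}^{2^m - 1} e^{\mathrm{i} k \theta}\Big|^2 = \prod_{j=0}^{m-1} \cos^2(2^{j-1} \theta).$$
Then $1 = D_0 \geq D_1 \geq \ldots \geq 0$, and $D_a(\theta) D_m(2^a \theta) = D_{a+m}(\theta)$. For a pulse $g$ and $a \geq 0$, define $(T_a g)(k) = 2^{-a} g(\lfloor k/2^a \rfloor)$.

\begin{lem}\label{lem:pulses}
There are a constant $c_0 > 0$ and pulses $u_m$, $v_m$ of length $2^{m+2}$, $m \geq 1$, such that, for all $a \geq 0$,
\begin{equation}\label{eq:band}
|\widehat{T_a u_m}|^2 + |\widehat{T_a v_m}|^2 = D_a - D_{a+m}.
\end{equation}
Moreover, $T_a u_m$ has sum $0$, and its partial sums take one and the same value, at least $c_0 m/2$, at $2^a$ consecutive integers.
\end{lem}

\begin{proof}
Put $M = 2^m$. Let $u_m(M + k) = -c_0/k$ for $1 \leq |k| \leq M$, and let $u_m = 0$ elsewhere. The partial sums of $\sum_k \sin(k\theta)/k$ are uniformly bounded. Hence, for $|\theta| \leq \pi$ and an absolute constant $c_1$,
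$$|\widehat{u}_m(\theta)| = 2 c_0 \Big|\sum_{k=1}^M \frac{\sin k\theta}{k}\Big| \leq c_0 c_1 \min\{1, M|\theta|\}.$$
If $j < m$ is the largest nonnegative integer with $2^j |\theta| \leq \pi$, then
$$\sqrt{1 - D_m(\theta)} \geq |\sin(2^{j-1}\theta)| \geq \frac{2^j |\theta|}{\pi} \geq \frac{\min\{1, M|\theta|\}}{2\pi}.$$
So, for $c_0 = 1/(2\pi c_1)$, the even trigonometric polynomial $1 - D_m - |\widehat{u}_m|^2$, of degree at most $2M$, is nonnegative. By the Fej\'er--Riesz theorem, it equals $|\widehat{v}_m|^2$ for a real sequence $v_m$ supported in $\{0, \ldots, 2M\}$. Parseval's identity shows that $|u_m|, |v_m| \leq 1$.

Since $|\widehat{T_a g}(\theta)|^2 = D_a(\theta) |\widehat{g}(2^a\theta)|^2$, we obtain (\ref{eq:band}). Finally, $u_m$ has sum $0$ and $u_m(M) = 0$. Thus $T_a u_m$ has sum $0$, and on $\{M2^a, \ldots, (M+1)2^a - 1\}$ its partial sums equal $c_0 \sum_{k=1}^M 1/k \geq c_0 m/2$.
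\end{proof}

The following lemma combines these pulses. Its first hypothesis says that the total weight $e_s$ which they put on the frequency band $D_s - D_{s+1}$ tends to $0$.

\begin{lem}\label{lem:main}
Let $\mathcal{A} \subset \mathbb{N}$ be infinite. For $a \in \mathcal{A}$, let $m_a \in \mathbb{N}$, $\varepsilon_a > 0$, and $0 < A_a \leq 2^a$ be such that
\begin{equation}\label{eq:budget}
e_s := \sum_{a :\, a \leq s < a + m_a} \varepsilon_a \rightarrow 0 \quad (s \rightarrow \infty), \qquad \sum_{a} \varepsilon_a A_a^{-2}\, 2^{a + m_a} < \infty.
\end{equation}
For $n$ in an infinite set $I \subset \mathbb{N}$, let $a = a(n) \in \mathcal{A}$ and an integer $w = w(n) \leq n$ be given, and suppose that, along $I$,
\begin{equation}\label{eq:visible}
a \rightarrow \infty, \qquad w \varepsilon_a/A_a^2 \rightarrow \infty, \qquad A_a^2 m_a^2/n \rightarrow \infty.
\end{equation}
Then there is a sequence in $\mathcal{T}_F$ for which, along $I$,
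\begin{equation}\label{eq:wild}
\max_{0 \leq i \leq w/2^a} Z_{n + i 2^a} \Pto +\infty \qquad \textrm{and} \qquad \min_{0 \leq i \leq w/2^a} Z_{n + i 2^a} \Pto -\infty.
\end{equation}
\end{lem}

\begin{proof}
Put $\bar{e}_s = \sup_{s' \geq s} e_{s'}$ for $s \geq 0$, and let $\gamma > 0$. We use the following pulses and probabilities, for $a \in \mathcal{A}$ and $s \geq 0$.
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\textrm{pulses} & \textrm{length} & \textrm{probability of each}\\ \hline
A_a T_a u_{m_a},\ A_a T_a v_{m_a} & 2^{a + m_a + 2} & \gamma \varepsilon_a A_a^{-2}\\
2^s T_s u_1,\ 2^s T_s v_1 & 2^{s+3} & \gamma (\bar{e}_s - e_s) 4^{-s}\\
1_{\{0, \ldots, 2^{s+1} - 1\}} & 2^{s+1} & \gamma (\bar{e}_s - \bar{e}_{s+1}) 4^{-s-1}
\end{array}
$$
Each length occurs finitely often, so we can list the pulses by nondecreasing length. By (\ref{eq:budget}), we can fix $\gamma$ so small that $\tau_1 \leq 1/4$.

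By (\ref{eq:band}), the first row contributes
$$\gamma \sum_a \varepsilon_a (D_a - D_{a + m_a}) = \gamma \sum_s e_s (D_s - D_{s+1})$$
to the left-hand side of (\ref{eq:flat}). The second row contributes $\gamma \sum_s (\bar{e}_s - e_s)(D_s - D_{s+1})$, and the third $\gamma \sum_s (\bar{e}_s - \bar{e}_{s+1}) D_{s+1}$. All terms are nonnegative. Since $\bar{e}_s \rightarrow 0$, the total is, at every $\theta$,
$$\gamma \sum_{s \geq 0} \left(\bar{e}_s D_s - \bar{e}_{s+1} D_{s+1}\right) = \gamma \bar{e}_0.$$
Thus Lemma \ref{lem:hide} provides a sequence in $\mathcal{T}_F$.

Apply (\ref{eq:spike}) to $g_t = A_a T_a u_{m_a}$, with $a = a(n)$, $d = 2^a$, and $H \geq c_0 A_a m_a/2$. By (\ref{eq:visible}), we have $\tau_t \rightarrow 0$, $p_t w \rightarrow \infty$, and $w/H^2 \leq n/H^2 \rightarrow 0$ along $I$. As $p_t \ell_t \leq 1/4$, the condition $w \geq 2\ell_t$ holds eventually. So the bound in (\ref{eq:spike}) tends to $0$. By stationarity, it also applies to the increments $K_{n + id} - K_n$. Since $(Z_n)_n$ is tight, $H/\sqrt{n} \rightarrow \infty$, and $n \leq n + id \leq 2n$, we obtain (\ref{eq:wild}).
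\end{proof}

We can now prove the converses of parts (a) and (b) of Theorem \ref{thm:pos}. Stopping times refer to the filtration $\sigma(X_1, \ldots, X_k)$.

\begin{thm}[Optimality]\label{thm:neg}
Let $F$ be any law with mean $0$ and variance $1$, and let $(w_n)_n$ be a window.
\begin{itemize}
\item[(a)] If $w_n \log^2 n/n$ is unbounded, then there are a sequence in $\mathcal{T}_F$ and stopping times $n \leq N_n \leq n + w_n$ with $\lambda_w(Z_{N_n} \rightarrow Z) = 1$.
\item[(b)] If $\sum_{k=1}^n 1/w_k = o(\log^2 n)$, then there is a single sequence in $\mathcal{T}_F$ such that, for every probability law $\nu$ on $\mathbb{R}$, there are stopping times $n \leq N_n \leq n + w_n$ for which the law of $Z_{N_n}$ converges weakly to $\nu$.
\end{itemize}
\end{thm}

\begin{proof}
In both parts we use Lemma \ref{lem:main} with $w = w_n$, $A_a = 2^a$, and $m_a = \lceil a/2 \rceil \leq a$. The second condition in (\ref{eq:budget}) then follows from the first, because $\varepsilon_a \leq e_a$.

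(a) Choose an infinite set $I$ along which $\rho_n = w_n \log^2 n/n$ tends to $\infty$. For large $n \in I$, define $a = a(n)$ by
$$4^a \leq \rho_n^{1/3}\, n/\log^2 n < 4^{a+1}.$$
As $1 \leq \rho_n \leq \log^2 n$, we have $a \sim \log n/\log 4$. Thin out $I$ so that each value of $a$ is positive and at least twice the previous one. Let $\mathcal{A}$ be the set of these values, and put $\varepsilon_{a(n)} = \rho_n^{-1/3}$. The intervals $[a, a + m_a)$ are disjoint, so $e_s \rightarrow 0$. Both $w_n \varepsilon_a/4^a$ and $4^a m_a^2/n$ are at least a positive constant times $\rho_n^{1/3}$, which gives (\ref{eq:visible}).

By (\ref{eq:wild}), there are $x_n \rightarrow \infty$ such that $\PP[\max_{n \leq k \leq n + w_n} Z_k \geq x_n] \rightarrow 1$ along $I$. Let $N_n$ be the first $k \geq n$ with $Z_k \geq x_n$, truncated at $n + w_n$. Then $Z_{N_n} \Pto \infty$ along $I$. The closed sets $[x,\infty)$ show that $\lambda_w(Z_{N_n} \rightarrow Z) = 1$.

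(b) By assumption, $\eta_s = s^{-2} \sum_{k \leq 16^s} 1/w_k$ tends to $0$. Choose $b_1 = 1$ and $b_{a+1} \in \{b_a, 2 b_a\}$ such that $b_a \rightarrow \infty$ and $b_a^2 \eta_a \rightarrow 0$. Put $n_0 = 0$ and, for $a \in \mathcal{A} = \mathbb{N}$,
$$n_a = \frac{4^a a^2}{b_a}, \qquad \varepsilon_a = \frac{b_a 4^a}{w_{n_a}} = \frac{b_a^2}{a^2} \cdot \frac{n_a}{w_{n_a}}.$$
For $a \geq 1$, the $n_a$ are integers with $2 n_a \leq n_{a+1} \leq 16 n_a$ and $n_a \leq 16^a$. Since $(w_n)_n$ is nondecreasing,
$$\frac{n_a}{w_{n_a}} \leq 2 \sum_{n_{a-1} < k \leq n_a} \frac{1}{w_k}.$$
Only indices with $s/2 < a \leq s$ contribute to $e_s$, so $e_s \leq 8 b_s^2 \eta_s \rightarrow 0$. For $n_a \leq n < n_{a+1}$, take $a(n) = a$. Then
$$w_n \varepsilon_a/4^a \geq b_a \qquad \textrm{and} \qquad 4^a m_a^2/n \geq b_a/64.$$
Hence there is a sequence in $\mathcal{T}_F$ for which (\ref{eq:wild}) holds as $n \rightarrow \infty$ through all integers.

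Now let $q$ be the quantile function of $\nu$ and $\Phi$ the standard normal distribution function, and put $\zeta_n = q(\Phi(Z_n))$. As $q$ is continuous off a countable set, the law of $\zeta_n$ converges weakly to $\nu$. Let $N_n$ be the first $k \geq n$ with
$$(K_k - \sqrt{n}\, \zeta_n)(K_n - \sqrt{n}\, \zeta_n) \leq 0,$$
truncated at $n + w_n$. This is a stopping time. By (\ref{eq:wild}) and the tightness of $(\zeta_n)_n$, the level $\sqrt{n}\, \zeta_n$ is crossed within the window with probability tending to $1$. In that case,
$$|K_{N_n} - \sqrt{n}\, \zeta_n| \leq \max_{1 \leq k \leq 2n} |X_k|.$$
Since $F$ has a finite second moment, $2n \PP[|X_1| > \epsilon \sqrt{n}] \rightarrow 0$ for each $\epsilon > 0$. Thus $K_{N_n}/\sqrt{n} - \zeta_n \Pto 0$. As $N_n/n \rightarrow 1$, the law of $Z_{N_n}$ converges to $\nu$.
\end{proof}

In part (a), the first and the last term of the bound (\ref{eq:B}) are $0$ and the left-hand side is $1$. So $\Ansc\langle(Z_n)_n\rangle = 1$, Theorem \ref{thm:B} holds with equality, and (\ref{eq:sums}) fails by the largest possible amount. This happens in particular for symmetric signs and for standard normal observations.

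\section{An application in biostatistics}

In the trial studied in \cite{B16}, the data are inspected after $n$ observations. The trial ends there if $|K_n| \geq C\sqrt{n}$, and runs to $2n$ otherwise. Inequality (\ref{eq:sums}) is then used to bound the coverage error of the interval
\begin{equation}\label{eq:CI}
\left[\widehat{\mu}_{N_n} - B/\sqrt{N_n},\ \widehat{\mu}_{N_n} + B/\sqrt{N_n}\right], \qquad \widehat{\mu}_{N_n} = K_{N_n}/N_n,
\end{equation}
when the true mean is $0$. Trials with a fixed larger number of looks and independent normal outcomes are treated in \cite{BIM18}. We will show that independence can be dropped from (\ref{eq:sums}) when the number of looks is bounded, and that it cannot be reduced to triplewise independence when this number tends to $\infty$, however slowly.

\begin{lem}\label{lem:bounded}
Suppose that each $N_n$ takes its values in a deterministic set of at most $L$ elements, with $L$ fixed. Then (\ref{eq:sums}) holds for every sequence in $\mathcal{S}$.
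\end{lem}

\begin{proof}
Put $b = \sup_k \EE[Z_k^2]$, and let $k_n \rightarrow \infty$. Rounding $k_n$ up does not change $\lambda_{\PP}(N_n/k_n \rightarrow 1)$, so we take $k_n \in \mathbb{N}$. For $0 < \delta < 1$ and $|k - k_n| \leq \delta k_n$, stationarity gives
$$\|Z_k - Z_{k_n}\|_2 \leq \frac{\|K_k - K_{k_n}\|_2}{\sqrt{k_n}} + \left|1 - \sqrt{k/k_n}\right| \|Z_k\|_2 \leq 2 \sqrt{b \delta}.$$
Let $G$ be closed, and let $G^{(\epsilon)}$ be its closed $\epsilon$-neighborhood. Chebyshev's inequality, summed over the possible values of $N_n$ in this range, yields
$$\limsup_{n \rightarrow \infty} \PP[Z_{N_n} \in G] \leq \PP[Z \in G^{(\epsilon)}] + \lambda_{\PP}(N_n/k_n \rightarrow 1) + 4 L b \delta/\epsilon^2.$$
Let $\delta \rightarrow 0$, and then $\epsilon \rightarrow 0$.
\end{proof}

Now consider a trial with looks at $n, n + d_n, \ldots, n + l_n d_n$, where $d_n \geq 1$ and $l_n \geq 0$ are integers. Let $N_n$ be the first look $k$ at which $|K_k| \geq C\sqrt{k}$, or the last look if there is none. If $l_n d_n = o(n)$, then $N_n/n \rightarrow 1$ surely. For i.i.d.\ observations with mean $0$ and variance $1$, (\ref{eq:sums}) then shows that the coverage of (\ref{eq:CI}) tends to its nominal value $\PP[|Z| \leq B]$.

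\begin{thm}\label{thm:trial}
Let $F$ be any law with mean $0$ and variance $1$, and let $L_n \rightarrow \infty$ be positive integers. There are a sequence in $\mathcal{T}_F$ and schedules with $l_n + 1 \leq L_n$ and $l_n d_n = o(n)$ such that, for all $0 < B < C$,
$$\liminf_{n \rightarrow \infty} \PP\left[\widehat{\mu}_{N_n} - B/\sqrt{N_n} \leq 0 \leq \widehat{\mu}_{N_n} + B/\sqrt{N_n}\right] = 0.$$
\end{thm}

\begin{proof}
Put $a_0 = 0$. For $j \geq 1$, we choose an integer $a = a_j \geq \max\{j^2 + j, 2 a_{j-1}\}$ and set
$$m_a = j^2, \qquad \varepsilon_a = \frac{1}{j}, \qquad A_a^2 = 2^{a + j^2 + j}, \qquad w = j^2 A_a^2, \qquad n = j^3 A_a^2.$$
The integer $w/2^a = j^2 2^{j^2 + j}$ does not depend on $a$. So we can take $a_j$ large enough to have $w/2^a < L_n$. Let $\mathcal{A}$ and $I$ be the sets of the resulting values of $a$ and $n$.

We have $A_a \leq 2^a$. The intervals $[a, a + m_a)$ are disjoint, so $e_s \rightarrow 0$, and the series in (\ref{eq:budget}) is $\sum_j 2^{-j}/j$. Furthermore, $w \varepsilon_a/A_a^2 = A_a^2 m_a^2/n = j$ and $w/n = 1/j$. Hence Lemma \ref{lem:main} applies.

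For $n \in I$, take $d_n = 2^a$ and $l_n = w/2^a$. For the other $n$, take $d_n = 1$ and $l_n = 0$. By (\ref{eq:wild}), the boundary is crossed at one of the looks with probability tending to $1$ along $I$. On that event $|Z_{N_n}| \geq C > B$, and the interval (\ref{eq:CI}) does not contain $0$.
\end{proof}

By Lemma \ref{lem:bounded}, the bound of \cite{B16} for a trial with the two sample sizes $n$ and $2n$ extends to all of $\mathcal{S}$. By Theorem \ref{thm:trial}, no such extension is possible with a growing number of looks: the coverage can tend to $0$ along a subsequence, even though the observations are triplewise independent, the fixed sample intervals are asymptotically correct, and $N_n/n \rightarrow 1$.

\begin{thebibliography}{BIM18}
\bibitem[A52]{A52} Anscombe, F. J. (1952) {\em Large-sample theory of sequential estimation.} Proc. Cambridge Philos. Soc. 48, 600--607.
\bibitem[B16]{B16} Berckmoes, B. (2016) {\em An approach theoretic version of Anscombe's theorem with an application in biostatistics.} arXiv:1612.05104.
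\bibitem[BIM18]{BIM18} Berckmoes, B.; Ivanova, A.; Molenberghs, G. (2018) {\em On asymptotic normality in estimation after a group sequential trial.} arXiv:1805.03825.
\bibitem[BD91]{BD91} Brockwell, P. J.; Davis, R. A. (1991) {\em Time series: theory and methods.} Second edition. Springer, New York.
\bibitem[GV14]{GV14} Giraudo, D.; Voln\'y, D. (2014) {\em A strictly stationary $\beta$-mixing process satisfying the central limit theorem but not the weak invariance principle.} Stochastic Process. Appl. 124, 3769--3781.
\bibitem[G12]{G12} Gut, A. (2012) {\em Anscombe's theorem 60 years later.} Sequential Anal. 31, no. 3, 368--396.
\bibitem[LR76]{LR76} Lai, T. L.; Robbins, H. (1976) {\em Maximally dependent random variables.} Proc. Nat. Acad. Sci. U.S.A. 73, 286--288.
\bibitem[N22]{N22} Narayanan, S. (2022) {\em Three-wise independent random walks can be slightly unbounded.} Random Structures Algorithms 61. An earlier version, for pairwise independence, is arXiv:1807.04910v1.
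\end{thebibliography}
\end{document}
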